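# The Lasso without independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $\ell^1$-penalized empirical risk minimization with a convex loss. The oracle inequality of van de Geer (2007) holds on a set where an empirical process is uniformly small. We remove this requirement. For Lipschitz loss and a bounded dictionary, the inequality holds with large probability for every adapted sequence of observations, without independence, stationarity or mixing. Moreover, $\log p$ is replaced by $\log(e+p/k)$, where $k$ is the sparsity. The margin and compatibility conditions are not strengthened, and the loss need not be differentiable. We also give a version for arbitrary convex loss, and a version with leading constant one.

KEY WORDS: compatibility, dependent data, Lasso, martingale, oracle inequality

## 1. Introduction

Lemma 2.1 of van de Geer (2007) bounds the excess risk of the Lasso under a margin condition and a compatibility condition. It is valid on a set whose probability has to be determined for each sampling scheme. With independent observations, Lipschitz loss and a quadratic margin, its remainder is of order $k\log(2p)/n$ for an oracle that uses $k$ out of $p$ variables.

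We improve this result in three respects.

- For Lipschitz loss we obtain the remainder $k\log(e+p/k)/n$, under arbitrary dependence (Theorem 2.1).
- For any convex loss, the uniform bound on the empirical process can be replaced by bounds on finitely many averages (Theorem 2.2).
- If the risk has two-sided curvature, the leading constant is one, also for non-differentiable loss (Theorem 2.3).

All three rest on a relative deviation inequality for martingales, Lemma 3.1. Earlier work is discussed in Subsection 3.3.

Let $Z_1,\dots,Z_n$ take values in a standard Borel space $\mathcal Z$, and be adapted to a filtration $\mathcal A_0\subset\dots\subset\mathcal A_n$. The loss of a function $f:\mathcal Z\to\mathbf R$ is $\rho_f(z):=\rho(f(z),z)$, where $\rho(\cdot,z)$ is finite and convex. In regression, $Z_i=(X_i,Y_i)$ and $f$ depends on $X_i$ only. The covariable $X_i$ may contain the time index and the past, and it may be chosen adaptively.

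### 1.1 The target

Using regular conditional distributions, define

$$P_ng:=\frac1n\sum_{i=1}^n g(Z_i),\qquad Pg:=\frac1n\sum_{i=1}^n E[g(Z_i)\mid\mathcal A_{i-1}],\qquad \|g\|:=(Pg^2)^{1/2}.$$

For independent observations and the natural filtration, $P$ is the usual theoretical measure. In general it is random, and $P\rho_f$ is the average risk of predicting one step ahead. All functions are measurable, and the $P$-integrals that appear are assumed finite almost surely.

Fix a non-random function $f^0$ and a subgradient $\xi(z)$ of $\rho(\cdot,z)$ at $f^0(z)$. The *remainder* of the loss is

$$h(a,z):=\rho(a,z)-\rho(f^0(z),z)-\xi(z)(a-f^0(z))\ \ge 0.$$

### 1.2 The Lasso

Let $\psi_1,\dots,\psi_p$ be given functions, and $f_\beta:=\sum_j\beta_j\psi_j$. We abbreviate $\rho_\beta:=\rho_{f_\beta}$ and $h_\beta(z):=h(f_\beta(z),z)$. The Lasso is any

$$\hat\beta\in\arg\min_\beta\{P_n\rho_\beta+\lambda\|\beta\|_1\}.\tag{1}$$

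**Definition** *We call $f^0$ a* target *if almost surely $P\xi(f_\beta-f^0)=0$ for all $\beta$.*

For a target, the excess risk is

$$\mathcal E(f_\beta):=P(\rho_\beta-\rho_{f^0})=Ph_\beta .$$

For independent data, the definition is the first order condition for $f^0$ to minimize the risk over a linear space containing the $f_\beta$. In regression with dependent data, it holds when $E[\xi(Z_i)\mid\mathcal A_{i-1},X_i]=0$. This covers conditional means, quantiles and log-odds.

### 1.3 The empirical process

Fix a non-random $\beta^*$ with support $\mathcal J$, and an integer $k$ with $|\mathcal J|\vee1\le k\le n$. The set used in van de Geer (2007) is

$$\mathcal S=\{\mathbf Z_{M^*}\le\varepsilon^*\},\qquad \mathbf Z_M:=\sup_{\|\beta-\beta^*\|_1\le M}|(P_n-P)(\rho_\beta-\rho_{\beta^*})|.$$

For independent data one bounds $\mathbf Z_M$ by symmetrization and contraction. We do not bound $\mathbf Z_M$. Instead we write

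$$\rho_\beta-\rho_{\beta^*}=\xi f_{\beta-\beta^*}+h_\beta-h_{\beta^*},\tag{2}$$

and use that $h_\beta$ is non-negative, so that $P_nh_\beta$ need only approximate $Ph_\beta$ up to a small relative error.

For $t>0$, our noise level is

$$\lambda_0:=\sqrt{\frac{\log(e+p/k)+t/k}{n}}+\frac tn .\tag{3}$$

We write $C$ for universal constants, which may change from line to line, and $C_0$ for a sufficiently large universal constant. All numerical parameters in the statements are non-random. Conditions involving $P$ or $P_n$ are events. "With probability at least $1-\alpha$, if A then B" means that the implication holds on an event of that probability.

### 1.4 The margin behavior

Let $G\ge0$ be strictly convex on $[0,\infty)$, with $G(0)=0$, and let $H(v):=\sup_{s\ge0}\{sv-G(s)\}$ be its convex conjugate. Let $D:\mathbf R^p\to[0,\infty)$ be convex. Except in Theorem 2.2, we take $D(\beta)=\mathcal E(f_\beta)$.

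**Definition** *The* margin condition *holds for $D$ on a set $\mathcal B$ if $D(\beta)\ge G(\|f_\beta-f^0\|)$ for all $\beta\in\mathcal B$.*

## 2. An oracle inequality

### 2.1 The compatibility condition

For $u\in\mathbf R^p$, let $u_{\rm in}$ and $u_{\rm out}$ be its restrictions to $\mathcal J$ and to the complement of $\mathcal J$. The next condition is that of van de Geer (2007).

**Definition** *The* compatibility condition *holds with constants $0<\phi\le1$ and $0<\nu\le\infty$ if $\|u_{\rm out}\|_1\le3\|u_{\rm in}\|_1$ implies*

$$\|u_{\rm in}\|_1\le\sqrt{|\mathcal J|}\,\|f_u\|/\phi+\|u_{\rm out}\|_1/(1+\nu).$$

We put $\Gamma:=\sqrt k/\phi$ and $\tau:=\min\{\nu/(2+\nu),1/2\}$, with $\tau=1/2$ for $\nu=\infty$.

### 2.2 The result

Fix $0<\delta\le1/2$ and $0<\varepsilon<\infty$, and define

$$N(\beta):=(1-\delta)D(\beta)+\tau\lambda\|\beta-\beta^*\|_1,\qquad\mathcal B:=\{\beta:N(\beta)\le3\varepsilon\}.$$

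We say that the *oracle conditions* hold for $D$ if the compatibility condition holds, the margin condition holds on $\mathcal B$, and

$$(1+\delta)D(\beta^*)+2\delta H\!\left(\frac{2\lambda\sqrt k}{\phi\delta}\right)\le\varepsilon.\tag{4}$$

For $D(\beta)=\mathcal E(f_\beta)$ and $k=|\mathcal J|$, the left side of (4) is the $\varepsilon^*$ of van de Geer (2007). For independent data it is non-random, and one can take equality in (4).

**Theorem 2.1** *(Lipschitz loss) Let $\rho(\cdot,z)$ be $L$-Lipschitz for all $z$, let $|\psi_j|\le1$ for all $j$, and let $f^0$ be a target. Take*

$$\lambda\ge C_0\,\delta^{-5/2}L\lambda_0/\tau.\tag{5}$$

*With probability at least $1-5e^{-t}$, if the oracle conditions hold for the excess risk, then*

$$(1-\delta)\mathcal E(f_{\hat\beta})+\tau\lambda\|\hat\beta-\beta^*\|_1\le(1+\delta)\varepsilon .$$

The deterministic step in the proof is the following variant of van de Geer's convexity argument. It localizes in the excess risk as well as in the $\ell^1$ norm.

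**Proposition 2.1** *Assume the oracle conditions for $D$, and let*

$$\mathbf V:=\sup_{\beta\in\mathcal B}\{D(\beta)-D(\beta^*)-P_n(\rho_\beta-\rho_{\beta^*})\}.$$

*If $\mathbf V<2\varepsilon$, then $N(\hat\beta)\le\varepsilon+\mathbf V$.*

Under the assumptions of Lemma 2.1 of van de Geer (2007), we have $M^*\ge4\varepsilon^*/(\tau\lambda)$. Hence, with $\varepsilon=\varepsilon^*$, we get $\mathbf V\le\mathbf Z_{M^*}\le\varepsilon^*$ on $\mathcal S$. The resulting bound $N(\hat\beta)\le2\varepsilon^*$ is the first alternative of that lemma when $\nu\le2$, and implies the second when $\nu>2$.

### 2.3 General convex loss

Now let the loss be any convex loss, and replace boundedness of the dictionary by

$$\max_j\,(P\psi_j^4\vee P_n\psi_j^4)\le1.\tag{6}$$

For $L>0$, let

$$\bar h(a,z):=\inf_{a'}\{h(a',z)+L|a-a'|\},\qquad\bar h_\beta(z):=\bar h(f_\beta(z),z).$$

The function $\bar h(\cdot,z)$ is convex and $L$-Lipschitz, and $0\le\bar h\le h$. It agrees with $h(\cdot,z)$ on each non-degenerate interval where the latter is $L$-Lipschitz. So for a target $f^0$, $P\bar h_\beta$ is the excess risk throughout any $L_\infty$ neighborhood of $f^0$ on which the remainder is $L$-Lipschitz. For quadratic loss, $\bar h$ is Huber's function.

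**Theorem 2.2** *(General convex loss) Let $D(\beta):=P\bar h_\beta$, and assume (5). With probability at least $1-e^{-t}$, if the oracle conditions hold for $D$, if (6) holds, and if*

$$\max_j|P_n\xi\psi_j|\le\delta\tau\lambda/9,\qquad P_nh_{\beta^*}\le D(\beta^*)+\delta\varepsilon/3,\tag{7}$$

*then*

$$(1-\delta)D(\hat\beta)+\tau\lambda\|\hat\beta-\beta^*\|_1\le(1+\delta)\varepsilon .$$

For a target, fourth moments of $\xi$ suffice for the first part of (7), with $\lambda$ of order $\sqrt{(\log(2p)+t)/n}$ (Lemma 3.3). The second part is automatic when $f^0=f_{\beta^*}$.

### 2.4 The case of two-sided curvature

In this subsection no target is needed. We define $h$ with $f^0:=f_{\beta^*}$. Let $\Theta\ni\beta^*$ be a non-random compact convex set, on which $\|\beta-\beta^*\|_1\le K$, and let $\hat\beta$ minimize (1) over $\Theta$. For constants $c>0$ and $A\ge1$, consider the condition that for all $\beta\in\Theta$,

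$$P(\rho_\beta+\rho_{\beta^*}-2\rho_{(\beta+\beta^*)/2})\ge c\|f_{\beta-\beta^*}\|^2,\qquad Ph_\beta\le Ac\|f_{\beta-\beta^*}\|^2.\tag{8}$$

**Theorem 2.3** *(Leading constant one) Let $\rho(\cdot,z)$ be $L$-Lipschitz, let $|\psi_j|\le1$, and take $\lambda\ge C_0A^{3/2}L\lambda_0/\tau$. With probability at least $1-5(2+\log_2^+(cK/\lambda))e^{-t}$, if (8) and the compatibility condition hold, then*

$$P\rho_{\hat\beta}+\frac{\tau\lambda}2\|\hat\beta-\beta^*\|_1\le P\rho_{\beta^*}+\frac{2\lambda^2k}{c\phi^2}.$$

Condition (8) concerns the risk, so the loss may have kinks. Take quantile loss, and suppose that the density of $Y_i$ given $(\mathcal A_{i-1},X_i)$ lies between $\kappa_1>0$ and $\kappa_2$ on an open interval containing $\{f_\beta(X_i):\beta\in\Theta\}$. This density is the second derivative of the conditional risk. So (8) holds with $c=\kappa_1/4$ and $A=2\kappa_2/\kappa_1$, however far the conditional quantile is from the model.

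### 2.5 Asymptotics in $n$

Write $\ell_k:=\log(e+p/k)$ and take $t=\min\{k\ell_k,\sqrt{n\ell_k}\}$, so that $\lambda_0\le3\sqrt{\ell_k/n}$. Keep $L,\delta,\tau,\phi$ fixed, and take equality in (5). For a quadratic margin, the second term in (4) is then of order

$$k\log(e+p/k)/n .$$

This is the minimax order already for independent data; see Abramovich and Grinshtein (2016). If $k$ is unknown, one may bound $\lambda_0$ by its value at $k=1$.

The next example shows that $k$ may be far larger than $\sqrt n$. Let $f^0=f_{\beta^*}$, and suppose that $P|f_u|^3\le B\|f_u\|^3$ for all $u$, a condition of the type used by Belloni and Chernozhukov (2011). Suppose also that

$$D(\beta^*+u)\ge\tfrac\kappa2P\min(f_u^2,|f_u|).$$

This holds for quantile loss if $f^0$ is the conditional quantile and the conditional density is at least $\kappa$ within distance one of it. It holds for quadratic loss in Theorem 2.2, with $L=\kappa=2$. By Cauchy–Schwarz,

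$$\|f_u\|^4\le P\min(f_u^2,|f_u|)\cdot P(f_u^2+|f_u|^3).$$

So the margin condition holds on $\mathbf R^p$ with $G(s)=\kappa s^2/(2+2Bs)$. Considering $s\le1/B$ and $s>1/B$ separately gives $H(v)\le v^2/\kappa$ for $v\le\kappa/(4B)$. Thus $\varepsilon$ can be taken of order $k\lambda^2$ as soon as $k\lambda^2$ is below a constant.

## 3. On the empirical process

### 3.1 The layer lemma

**Lemma 3.1** *(Layer lemma) Let $g_u:\mathcal Z\to[0,b]$, $\|u\|_1\le M$, be non-random functions with $|g_u-g_v|\le L|f_u-f_v|$ pointwise. Let $0<\gamma\le1$. With probability at least $1-e^{-t}$, if (6) holds, then for all $\|u\|_1\le M$,*

$$|(P_n-P)g_u|\le\gamma Pg_u+\frac{CLM}{\gamma^{3/2}}\sqrt{\frac{\log(e+p/n)}n}+\frac{Cb\,(\log(e+p)+t)}{\gamma n}.$$

The proof cuts the range of $g_u$ into layers. On the layer at height $a$, it replaces $u$ by a random vector with about $a^{-4/3}$ non-zero entries, up to a common factor. With this exponent, both the approximation errors and the costs of the union bounds form geometric series. The number of layers therefore does not enter the bound.

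### 3.2 The loss and the score

Let

$$\mathcal C(M):=\{\beta:\ \|\beta-\beta^*\|_1\le M,\ \|f_\beta-f^0\|\le M/\sqrt k\}.$$

In the next lemma, $f^0$ need not be a target.

**Lemma 3.2** *Let $\rho(\cdot,z)$ be $L$-Lipschitz and $|\psi_j|\le1$. Fix $M>0$ and $0<\gamma\le1$. With probability at least $1-5e^{-t}$, if $\beta^*\in\mathcal C(M)$, then for all $\beta\in\mathcal C(M)$,*

$$|(P_n-P)(\rho_\beta-\rho_{\beta^*})|\le\gamma P(h_\beta+h_{\beta^*})+C\gamma^{-3/2}L\lambda_0M .$$

The following is a standard self-normalized bound; see Bercu and Touati (2008).

**Lemma 3.3** *Let $f^0$ be a target and $\sigma>0$. With probability at least $1-e^{-t}$, if (6) holds and $P\xi^4\vee P_n\xi^4\le\sigma^4$, then*

$$\max_j|P_n\xi\psi_j|\le2\sigma\sqrt{(\log(2p)+t)/n}.$$

### 3.3 Relation with other results

**Deterministic theorems.** Later forms of the 2007 lemma are in Bühlmann and van de Geer (2011, Chapter 6), van de Geer (2016, Chapter 7), and Elsener and van de Geer (2018). They keep a uniform bound on an empirical process as a hypothesis. The last two obtain leading constant one for differentiable loss, under a two point margin condition. Theorem 2.3 needs neither that hypothesis nor differentiability, but it does need the upper bound in (8).

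**Independent data.** Leading constants close to one, with $\log p$ in the remainder, go back to van de Geer (2008). The factor $\log(p/k)$ was obtained for least squares by Bellec, Lecué and Tsybakov (2018). For Lipschitz loss it appears in Alquier, Cottet and Lecué (2019), with the Slope penalty and sub-Gaussian design, and in Dedieu (2019), under restricted eigenvalue conditions. Theorem 2.1 uses compatibility only.

**Dependent data.** Pouzo (2015) treats regularized M-estimators under mixing conditions. For adaptively collected data, Oh, Iyengar and Zeevi (2021) treat smooth generalized linear models, and the preprint GRAB (2026) treats smoothed quantile loss.

For general Lipschitz loss and arbitrary dependence, the best tool known to us is the entropy integral bound of Block, Dagan and Rakhlin (2021), which refines Rakhlin, Sridharan and Tewari (2015). The usual entropy bound for an $\ell^1$ ball at scale $s$ is $s^{-2}\log p$, so the integral diverges logarithmically. Using it to bound $\mathbf Z_M$ leads to the remainder $k\log p\,(\log n)^2/n$. Theorem 2.1 reduces this to the minimax order.

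**Borrowed ideas.** Decompositions like (2) are used by Negahban et al. (2012) and Mendelson (2018). The random approximation is Maurey's (Pisier, 1981). It was applied to margin bounds by Schapire et al. (1998), and to localized Gaussian widths by Bellec (2019). Using it at several scales, with relative errors, is an idea from work on the restricted isometry property: see Bourgain (2014), Haviv and Regev (2016), and Brugiapaglia et al. (2021). Those papers treat squares of linear forms under independent sampling, and their bounds contain additional logarithms. The midpoint comparison in Theorem 2.3 is the modulus of convexity argument of Bartlett, Jordan and McAuliffe (2006).

## 4. Proofs

Two auxiliary lemmas are stated at the end of this section. Let $\omega(s):=s\log(e+p/s)$. This function is increasing, and $1\le k\le n$, so

$$\log(e+p/n)\le n\lambda_0^2,\qquad\omega(1)+t\le\omega(k)+t\le kn\lambda_0^2.\tag{9}$$

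We often use $(s-b)_+\le s^2/(4b)$. Whenever $\beta$ appears, $u$ denotes $\beta-\beta^*$.

**Proof of Proposition 2.1.** For all $\beta$,

$$\|\beta^*\|_1-\|\beta\|_1+\tau\|u\|_1\le(1+\tau)\|u_{\rm in}\|_1-(1-\tau)\|u_{\rm out}\|_1\le\tfrac32\Gamma\|f_u\|.\tag{10}$$

Indeed, if $\|u_{\rm out}\|_1>3\|u_{\rm in}\|_1$, the middle term is non-positive because $\tau\le1/2$. Otherwise we apply the compatibility condition and $(1+\tau)/(1+\nu)\le1-\tau$.

By (4), $N(\beta^*)\le\varepsilon$, so $\beta^*\in\mathcal B$. The margin condition and the definition of $H$ give

$$2\lambda\Gamma\|f_\beta-f^0\|\le\delta D(\beta)+\delta H(2\lambda\Gamma/\delta),\qquad\beta\in\mathcal B.\tag{11}$$

Suppose that $\beta\in\mathcal B$, and that the criterion in (1) is no larger at $\beta$ than at $\beta^*$. Then

$$D(\beta)\le D(\beta^*)+\mathbf V+\lambda(\|\beta^*\|_1-\|\beta\|_1).$$

Apply (10), the triangle inequality, and (11) at both $\beta$ and $\beta^*$. This gives

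$$D(\beta)+\tau\lambda\|u\|_1\le(1+\delta)D(\beta^*)+\delta D(\beta)+2\delta H(2\lambda\Gamma/\delta)+\mathbf V,$$

so that $N(\beta)\le\varepsilon+\mathbf V<3\varepsilon$.

By convexity, the criterion is no larger than at $\beta^*$ on the whole segment from $\beta^*$ to $\hat\beta$. The continuous function $N$ therefore never equals $3\varepsilon$ on this segment. Hence $\hat\beta\in\mathcal B$, and the bound applies to $\hat\beta$. □

**Proof of Theorem 2.1.** Let $M:=3\varepsilon/(\tau\lambda)$, which is non-random and at least $6\varepsilon/\lambda$. Assume the oracle conditions. On $\mathcal B$ we have $D\le6\varepsilon$ and $\|u\|_1\le M$. By (11) and (4), also $\|f_\beta-f^0\|\le2\varepsilon/(\lambda\Gamma)\le M/\sqrt k$. Thus

$$\beta^*\in\mathcal B\subset\mathcal C(M).\tag{12}$$

Since $f^0$ is a target, $P(h_\beta+h_{\beta^*})\le7\varepsilon$ on $\mathcal B$. On the event of Lemma 3.2 with $\gamma=\delta/14$,

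$$\mathbf V=\sup_{\beta\in\mathcal B}(P-P_n)(\rho_\beta-\rho_{\beta^*})\le\frac{\delta\varepsilon}2+C\delta^{-3/2}\frac{L\lambda_0\,\varepsilon}{\tau\lambda}\le\delta\varepsilon,$$

by (5). Now apply Proposition 2.1. □

**Proof of Theorem 2.2.** Take the same $M$. The derivation of (12) applies to the present $D$. By (2), (7) and $\bar h\le h$,

$$\mathbf V\le\sup_{\beta\in\mathcal B}(P-P_n)\bar h_\beta+\tfrac23\delta\varepsilon .$$

Put $b:=LM/(k\lambda_0)$. Since $\bar h_\beta\le L|f_\beta-f^0|$, we have on $\mathcal B$

$$(P-P_n)\bar h_\beta\le(P-P_n)(\bar h_\beta\wedge b)+P(\bar h_\beta-b)_+\le(P-P_n)(\bar h_\beta\wedge b)+LM\lambda_0/4 .$$

Apply Lemma 3.1 to $g_u=\bar h_{\beta^*+u}\wedge b$, with $\gamma=\delta/36$. By (9), the right side is at most $\delta\varepsilon/6+C\delta^{-3/2}L\lambda_0M$. By (5), this is at most $\delta\varepsilon/3$. So $\mathbf V\le\delta\varepsilon$, and Proposition 2.1 applies. □

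**Proof of Theorem 2.3.** Let $M_r:=2^r\lambda\Gamma^2/c$ for $0\le r\le R:=\lceil\log_2^+(cK/\lambda)\rceil$. We work on the intersection of the $R+1$ events of Lemma 3.2 with $M=M_r$ and $\gamma=1/(8A)$. It has the stated probability.

Write $u=\hat\beta-\beta^*$ and $\bar\beta=(\hat\beta+\beta^*)/2$. We have $\|u\|_1\vee\sqrt k\|f_u\|\le K\sqrt k\le M_R$. Let $r$ be the smallest index with $\hat\beta\in\mathcal C(M_r)$. Then $\bar\beta$ and $\beta^*$ also lie in $\mathcal C(M_r)$, and

$$M_r\le\lambda\Gamma^2/c+2\|u\|_1+2\Gamma\|f_u\|.\tag{13}$$

As $h_{\beta^*}=0$, the second part of (8) and the choice of $\lambda$ give, for $\beta\in\{\hat\beta,\bar\beta\}$,

$$|(P_n-P)(\rho_\beta-\rho_{\beta^*})|\le\tfrac c8\|f_{\hat\beta-\beta^*}\|^2+\tfrac{\tau\lambda}{16}M_r .$$

By the definition of $\hat\beta$ and the convexity of the $\ell^1$ norm,

$$2P_n(\rho_{\hat\beta}-\rho_{\bar\beta})\le2\lambda(\|\bar\beta\|_1-\|\hat\beta\|_1)\le\lambda(\|\beta^*\|_1-\|\hat\beta\|_1).$$

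Combining these with the first part of (8),

$$P(\rho_{\hat\beta}-\rho_{\beta^*})+c\|f_u\|^2\le2P(\rho_{\hat\beta}-\rho_{\bar\beta})\le\lambda(\|\beta^*\|_1-\|\hat\beta\|_1)+\tfrac c2\|f_u\|^2+\tfrac{\tau\lambda}4M_r .$$

Insert (10) and (13), and use $\tau\le1/2$. We obtain

$$P(\rho_{\hat\beta}-\rho_{\beta^*})+\tfrac{\tau\lambda}2\|u\|_1\le\tfrac74\lambda\Gamma\|f_u\|-\tfrac c2\|f_u\|^2+\frac{\lambda^2\Gamma^2}{8c}\le\frac{53}{32}\,\frac{\lambda^2\Gamma^2}{c}.\qquad\square$$

**Proof of Lemma 3.1.** By rescaling, we may take $L=M=1$. Put

$$\theta:=\frac{\gamma}{28},\quad\ell:=\log(e+p/n),\quad y:=\frac n\ell,\quad a_r:=\frac{8^r}{\sqrt{\theta y}},\quad m_r:=\lceil16^{-r}y\rceil .$$

If $b\le a_0$, then $|(P_n-P)g_u|\le a_0$ and we are done. Otherwise, let $R$ be the largest $r$ with $a_r<b$. Define the layers

$$T_r(s):=\min\{(s-a_r)_+,\ a_{r+1}-a_r\},$$

so that $g_u=g_u\wedge a_0+\sum_{r=0}^RT_r(g_u)$.

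*Step 1: a union bound.* Let $x_r:=2\omega(m_r)+t+R-r+2$, and let $\mathcal U_m$ be the finite sets of Lemma 4.2. Apply Lemma 4.1 with $B=a_{r+1}/\theta$, and use $T_r^2\le a_{r+1}T_r$. Outside an event of probability at most $2\sum_{r\le R}e^{-t-2-(R-r)}\le e^{-t}$, we have

$$|(P_n-P)T_r(g_v)|\le\theta PT_r(g_v)+\frac{a_{r+1}x_r}{\theta n}\qquad\text{for all } r\le R,\ v\in\mathcal U_{m_r}.\tag{14}$$

To sum the last terms, note that

$$\omega(\lceil s\rceil)\le\omega(s)+\omega(1),\qquad\omega(16^{-r}y)\le16^{-r}(1+3r)\,\omega(y),\qquad\omega(y)\le\frac n\ell(\ell+\log\ell)\le2n .$$

Also $a_{r+1}=8^{r+1}a_0\le8^{1+r-R}b$, and $\omega(1)\ge1$. Therefore

$$\begin{aligned}\sum_{r=0}^Ra_{r+1}x_r&\le32\,a_0n\sum_{r\ge0}2^{-r}(1+3r)+8b\sum_{j\ge0}8^{-j}(2\omega(1)+t+j+2)\\&\le Ca_0n+Cb(\omega(1)+t).\end{aligned}\tag{15}$$

*Step 2: the approximation error.* For $s,s'\ge0$,

$$|T_r(s')-T_r(s)|\le\theta a_r1\{a_r\le2s\}+(|s'-s|-\theta a_r)_+ .\tag{16}$$

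If $a_r\le2s$, this holds because $T_r$ is 1-Lipschitz. If not, then $T_r(s)=0$ and $T_r(s')\le(|s'-s|-a_r/2)_+$. The last term in (16) is at most $|s'-s|^4/(\theta a_r)^3$.

Fix $u$ with $\|u\|_1\le1$. With $U_m$ and $E'$ as in Lemma 4.2, define the functions

$$d_r:=E'|T_r(g_{U_{m_r}})-T_r(g_u)|,\qquad w:=\sum_j|u_j|\psi_j^4 .$$

By (16), the Lipschitz assumption and Lemma 4.2,

$$d_r\le\theta a_r1\{a_r\le2g_u\}+\frac{48\,w}{m_r^2\theta^3a_r^3}.$$

Here $m_r^2\theta^3a_r^3\ge2^r\theta^{3/2}y^{1/2}$, and $\sum_ra_r1\{a_r\le2s\}\le\frac{16}7s$. Hence, pointwise,

$$\sum_{r=0}^Rd_r\le3\theta g_u+96\,\theta^{-3/2}y^{-1/2}w.\tag{17}$$

*Step 3: summing the layers.* Assume (14), and average it over $v=U_{m_r}$. This yields

$$|(P_n-P)T_r(g_u)|\le\theta PT_r(g_u)+2(P_n+P)d_r+\frac{a_{r+1}x_r}{\theta n}.$$

The bottom layer $g_u\wedge a_0$ contributes at most $a_0$. Under (6), $(P_n+P)w\le2$. So (15) and (17) give

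$$|(P_n-P)g_u|\le7\theta(P_n+P)g_u+C\theta^{-3/2}y^{-1/2}+\frac{Cb(\omega(1)+t)}{\theta n}.$$

Finally, insert $(P_n+P)g_u\le2Pg_u+|(P_n-P)g_u|$, and rearrange using $7\theta=\gamma/4\le1/4$. The event (14) does not depend on $u$, so the bound is uniform. □

**Proof of Lemma 3.2.** By rescaling, take $L=M=1$. If $\lambda_0\ge1$, the claim follows from $|\rho_\beta-\rho_{\beta^*}|\le1$. So let $\lambda_0<1$. Since $\lambda_0\ge n^{-1/2}\vee(t/n)$,

$$\omega(1)+t\le\log k+\log(e+p/k)+t\le\sqrt n+n\lambda_0^2+t\le3n\lambda_0 .$$

Consider any family as in Lemma 3.1, with values in $[0,2]$ and Lipschitz constant 2. By that lemma with $\gamma=1$, with probability at least $1-e^{-t}$,

$$P_ng_u\le2Pg_u+C\lambda_0\qquad\text{for all }\|u\|_1\le1.\tag{18}$$

Put $b:=1/(k\lambda_0)$ and $S_u:=(h_\beta-b)_+-(h_{\beta^*}-b)_+$. By (2),

$$\rho_\beta-\rho_{\beta^*}=(h_\beta\wedge b-h_{\beta^*}\wedge b)+S_u+\xi f_u .$$

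Note that $|\xi|\le1$, that $h(\cdot,z)$ is 2-Lipschitz, and that $h_\beta\le2|f_\beta-f^0|$. We treat the three terms for $\beta,\beta^*\in\mathcal C(1)$.

*First term.* Apply Lemma 3.1 to the family $h_{\beta^*+u}\wedge b$, at $u$ and at $0$. By (9), with probability at least $1-e^{-t}$, this term contributes at most $\gamma P(h_\beta+h_{\beta^*})+C\gamma^{-3/2}\lambda_0$.

*Second term.* We have

$$P|S_u|\le(\|f_\beta-f^0\|^2+\|f_{\beta^*}-f^0\|^2)/b\le2\lambda_0 .$$

The family $|S_u|$ has Lipschitz constant 2, and $|S_u|\le2|f_u|\le2$. By (18), with probability at least $1-e^{-t}$, $(P_n+P)|S_u|\le C\lambda_0$.

*Third term.* Let $[s]$ be the truncation of $s$ to the interval $[-2b,2b]$. Apply Lemma 4.1 with $B=2b$ and $x=2\omega(k)+t$. By (9), with probability at least $1-2e^{-t}$,

$$|(P_n-P)[\xi f_v]|\le\|f_v\|^2/(2b)+4\lambda_0\qquad\text{for all }v\in\mathcal U_k .$$

Let $U=U_k$ be as in Lemma 4.2. Since $\|f_u\|^2\le4/k$, we have $E'\|f_U\|^2\le5/k$. Hence

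$$|(P_n-P)E'[\xi f_U]|\le7\lambda_0 .$$

As $E'f_U=f_u$, the truncation error satisfies

$$|\xi f_u-E'[\xi f_U]|\le(|f_u|-b)_++E'(|f_U-f_u|-b)_+\le(|f_u|-b)_++\lambda_0/4 .$$

Now $P(|f_u|-b)_+\le\lambda_0$. By (18), with probability at least $1-e^{-t}$, also $P_n(|f_u|-b)_+\le C\lambda_0$. So the third term contributes at most $C\lambda_0$.

The exceptional events do not depend on $\beta$, and have total probability at most $5e^{-t}$. □

**Proof of Lemma 3.3.** For all real $s$, we have $e^{s-s^2/2}\le1+s+s^2/2$. Indeed, $\log(1+s+s^2/2)-s+s^2/2$ vanishes at zero, and its derivative has the sign of $s$.

Let $g=\pm\xi\psi_j$, so that $Pg=0$. Successive conditioning gives, for $a>0$,

$$E\exp\{n(aP_ng-a^2(P_n+P)g^2/2)\}\le1 .$$

Put $x=\log(2p)+t$. With probability at least $1-e^{-t}$, all $2p$ functions $g$ satisfy $P_ng\le a(P_n+P)g^2/2+x/(na)$. The moment conditions and Cauchy–Schwarz give $(P_n+P)g^2\le2\sigma^2$. Take $a=\sqrt{x/n}/\sigma$. □

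**Lemma 4.1** *(Exponential inequality) Let $g$ be non-random, with $|g|\le B$. For $x>0$, with probability at least $1-2e^{-x}$,*

$$|(P_n-P)g|\le Pg^2/B+Bx/n .$$

**Proof.** We have $e^s\le1+s+s^2$ for $|s|\le1$, and $1+s\le e^s$ for all $s$. Successive conditioning gives

$$E\exp\{n(\pm(P_n-P)g/B-Pg^2/B^2)\}\le1 .$$

Apply Markov's inequality. □

**Lemma 4.2** *(Maurey's approximation) For each integer $m\ge1$, there is a non-random subset $\mathcal U_m$ of the unit $\ell^1$ ball, with $\log|\mathcal U_m|\le2\omega(m)$, that has the following property. For each $\|u\|_1\le1$, there is a random vector $U_m\in\mathcal U_m$ on an auxiliary probability space, with expectation $E'$, such that $E'U_m=u$ and, pointwise,*

$$E'(f_{U_m}-f_u)^2\le\frac1m\sum_j|u_j|\psi_j^2,\qquad E'(f_{U_m}-f_u)^4\le\frac{48}{m^2}\sum_j|u_j|\psi_j^4 .$$

**Proof.** Let $\mathcal U_m$ consist of the averages of $m$ vectors from $\{0,\pm e_1,\dots,\pm e_p\}$, where the $e_j$ are the unit vectors. Then

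$$|\mathcal U_m|\le\binom{2p+m}m\le(e(1+2p/m))^m\le(e+p/m)^{2m}.$$

Let $W$ equal $\mathrm{sign}(u_j)e_j$ with probability $|u_j|$, and $0$ with the remaining probability. Let $U_m$ be the average of $m$ independent copies of $W$. The first bound follows from the variance formula for an average. The fourth moment is at most $3E'(f_W-f_u)^4/m^2\le48E'f_W^4/m^2$. □
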